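# Active Learning for Regression Trees and Impurity Criteria: Gini Is Cheap, Entropy Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

On grid data, a decision tree that repeats no feature along a path can be learned to within a factor $1+\epsilon$ of the optimal misclassification error from polylogarithmically many labels. Trees are usually trained on other objectives: squared error, Gini impurity or entropy. We determine which of these keep the guarantee, for fixed depth $d$ and fixed dimension. First, for **regression trees with arbitrary, unbounded real labels** on $n$ points, the label complexity is $\Theta\big((\epsilon^{-1}\ln^d n+\epsilon^{-2})\ln\frac1\delta\big)$. The same tight bound holds for **Gini impurity**. Second, **entropy** takes $n^{1/(1+\epsilon)}$ labels for small fixed $\epsilon$, up to logarithmic factors. Finally, when the depth equals the dimension, we characterize all concave impurities that admit polylogarithmic label complexity.

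## 1 Introduction

An active learner sees an unlabeled dataset and pays for each label it reads. Soltani Moakhar et al. (2026) studied this problem for depth-$d$ decision trees under two assumptions: the data form a grid, and no root-to-leaf path tests a feature twice. For fixed depth, dimension and confidence, they find a tree whose misclassification error is at most $1+\epsilon$ times optimal, using $O(\ln^{2d+2}n+\epsilon^{-2}\ln^{2d}n\,\ln\frac{\ln n}{\epsilon})$ labels.

Standard tree learners optimize something else. CART uses squared error for regression and Gini impurity for classification, while ID3 and C4.5 use entropy. These objectives respond to changes in a leaf's mean that leave its majority label intact. In regression, a single unread label can also dominate the loss. We therefore ask: *which training objectives can be multiplicatively approximated from few labels?*

We keep both assumptions. The dataset is $X=[w]^D$, with $n=w^D$. A *tree* has height at most $d$, where $1\le d\le D$. It uses tests $x_j\le t$ with $1\le t<w$, repeats no feature along a path, and has real leaf values. **Throughout, $d$ and $D$ are fixed, and the constants in $O$, $\Omega$ and $\lesssim$ may depend on them.** We count labels, not running time.

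For labels $y\in\mathbb R^X$, let $\mathrm{OPT}=\min_g\|y-g\|^2$, where $g$ ranges over trees and the norm is Euclidean. Our first result assumes nothing about $y$.

**Theorem 1.1.** *For $\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$, there is an algorithm that, for every $y\in\mathbb R^X$, returns a tree $g$ with $\|y-g\|^2\le(1+\epsilon)\mathrm{OPT}$ with probability at least $1-\delta$. Its number of queries is*
$$O\left(\Big(\frac{\ln^d n}{\epsilon}+\frac1{\epsilon^2}\Big)\ln\frac1\delta\right).$$

The dependence on $n$, $\epsilon$ and $\delta$ is optimal.

**Theorem 1.2.** *There is $\epsilon_0>0$ such that for all large $w$, all $\epsilon\in[w^{-1/10},\epsilon_0]$ and all $\delta\in[\frac1w,\frac18]$, any algorithm with this guarantee makes $\Omega\big((\epsilon^{-1}\ln^d n+\epsilon^{-2})\ln\frac1\delta\big)$ queries. This holds for binary labels, even if the best leaf values for the returned tree are supplied for free.*

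Now let the labels be binary. An *impurity* is a concave function $G$ on $[0,1]$ with $G(q)=G(1-q)$ and $G(0)=0$, scaled so that $G(\frac12)=\frac12$. The $G$-cost of a tree is $\sum_R|R|\,G(q_R)$, where $R$ ranges over its leaves and $q_R$ is the mean label in $R$. For Gini impurity, $G(q)=2q(1-q)$, this cost is twice the squared error with the best leaf values. Theorems 1.1 and 1.2 therefore settle Gini impurity.

Other impurities are governed by the nondecreasing function
$$\Phi(m)=m\,G(1/m),$$
which is the cost of a leaf with $m$ points and a single positive label.

**Theorem 1.3.** *Let $G$ be an impurity.*

*(a) For $2\le m\le n$ and $\eta\in(0,1]$, a tree whose $G$-cost is at most $(1+\eta)\Phi(n)/\Phi(m)$ times optimal can be found with probability $1-\delta$ from $O\big(m\,\Phi(m)^2\eta^{-2}\ln^d n\,\ln\frac1\delta\big)$ queries.*

*(b) Let $m=s^dw^{D-d}$ with $s\in[w]$, and suppose $\Phi(n/2^d)>(1+\epsilon)\Phi(m)$. Then a $(1+\epsilon)$-approximation with $\delta\le2^{-d-1}$ requires at least $2^{-d-1}m$ queries.*

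**Corollary 1.4.** *Fix $\delta\le2^{-d-1}$, and let the constants depend also on $\epsilon$ and $\delta$.*

1. *For entropy and any fixed $\epsilon>0$ with $\epsilon(D-d)<d$, the label complexity is $\Omega(n^{1/(1+\epsilon)})$ and $O(n^{1/(1+\epsilon)}\ln^{d+4}n)$.*
2. *For $G(q)=\sqrt{q(1-q)}$ and any fixed $\epsilon>0$, it is $\Theta(n)$.*
3. *Let $D=d$. If $\Phi(t)/\Phi(\ln t)\to1$ as $t\to\infty$, then $\ln^{d+o(1)}n$ queries suffice for every fixed $\epsilon>0$. Otherwise there is an $\epsilon>0$ for which no polylogarithmic number suffices.*

In summary, the contributions are:

- Matching upper and lower bounds for actively learning regression trees with multiplicative error. To our knowledge, this problem has not been studied before.
- An exponential gap between the label complexities of Gini impurity and entropy.
- A characterization of the impurities with polylogarithmic label complexity.

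## 2 Related Works

**Multiplicative Error in Classification:** The closest work is Soltani Moakhar et al. (2026), whose model we adopt. Lemma C.1 reuses their idea of intersecting the leaves of two trees and counting lattice points under a hyperbola. Tao (2025) obtains multiplicative guarantees for monotone classifiers. For additive error, Hanneke (2025) removes the disagreement coefficient from the leading term, and our $\epsilon^{-2}$ term is similarly free of $n$. These works concern the zero-one loss.

**Active Regression:** Relative-error linear regression can be solved by importance sampling (Chen and Price, 2019; Musco et al., 2022). From this literature we take the plan of finding a constant-factor solution and then sampling its residual. For nonlinear models, the guarantees of Li and Tai (2025) and Diakonikolas et al. (2026) include an additive term, which ours does not. Our penalized objective and our $\epsilon^{-2}$ lower bound resemble the regularization and the two-optima instance of Li and Tai.

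**Splitting Criteria:** Kearns and Mansour (1999) compared impurities by their boosting rates and analyzed $\sqrt{q(1-q)}$. Blanc et al. (2020) study the sample complexity of greedy impurity-based learners. Pham et al. (2024) approximate a single regression or Gini split multiplicatively in a streaming model, where every label is read.

**Locating Boundaries with Queries:** Lan et al. (2009) estimate a change point by adaptive sampling under stochastic noise. Black et al. (2026) recover noiseless axis-aligned partitions whose boxes have distinct labels. The backtracking in Appendix C is in the spirit of noisy binary search (Feige et al., 1994).

## 3 Energy Budgets in Regression Trees

Given a rough solution, there are about $\ln^d n$ boxes on which a better tree might differ from it. Estimating all of them accurately would cost $\epsilon^{-2}\ln^d n$ labels. This section shows that optimal trees obey one common budget on these boxes, whose total does not grow with the number of boxes.

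### 3.1 Formal Definitions

Let $K=2^d$. Intervals $(s,t]$ are sets of integers in $[w]$, and a *box* is a product of intervals. An *end interval* is a prefix or suffix of $[w]$. We write $u(B)=\sum_{x\in B}u(x)$, and $\|u\|_B$ for the norm of $u$ restricted to $B$. Fix a tree $f$, called the *anchor*, and let $r=y-f$.

**Definition 3.1 (Standard Boxes).** The set $\Gamma$ of *breakpoints* consists of $0$, $w$, and the numbers $t$ and $w-t$ for every threshold $t$ of $f$. Thus $|\Gamma|\le2K$. A *block* is an interval between consecutive breakpoints. An interval $(s,t]$ is *pinned* if $s,t\in\Gamma$. It is *dyadic* if $s$ or $t$ is in $\Gamma$ and its length is a power of two. The family $\mathcal U$ consists of the boxes whose sides are all pinned or dyadic, with at most $d$ sides not pinned.

The anchor is constant on products of blocks, and $|\mathcal U|\lesssim\ln^d n$. We *round* an interval with an endpoint in $\Gamma$ by extending it away from that endpoint, until its length is a power of two or it reaches the boundary of $[w]$. The result is pinned or dyadic, and at most twice as long. An end interval $I$ is always rounded from its endpoint $0$ or $w$, and the result is written $\bar I$.

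Let $g$ be any tree. For a node $\nu$ of $g$, let $T_\nu$ be the set of features tested above it and $R_\nu$ the box of points reaching it. The sides of $R_\nu$ are end intervals $I_j$ for $j\in T_\nu$, and $[w]$ elsewhere.

**Definition 3.2 (Flattened Anchor).** Set $F_{\rm root}=f$. Suppose $\nu$ is the child of $\mu$ given by $x_j\in I$. The *core* of $I$ is its largest intersection with a block. Define $F_\nu(x)$ to be the value of $F_\mu$ at $x$ after $x_j$ is moved into the core. Put
$$e(\nu)=\|g-F_\nu\|_{R_\nu},\qquad A_\nu=(F_\nu-F_\mu)\mathbf 1_{R_\nu}.$$

Ties here and below are broken by a fixed rule. Each $F_\nu$ ignores the features in $T_\nu$, is constant on products of blocks, and takes only values of $f$. Telescoping along paths gives
$$(g-F_\nu)\mathbf 1_{R_\nu}=\sum_{\nu'\text{ strictly below }\nu}A_{\nu'}+\sum_{\text{leaves }\ell\text{ at or below }\nu}(g-F_\ell)\mathbf 1_{R_\ell}.\tag{1}$$

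**Definition 3.3 (Pieces).** Cut each term $(g-F_\ell)\mathbf 1_{R_\ell}$ at all breakpoints in the coordinates outside $T_\ell$, obtaining *leaf pieces*. Cut each $A_\nu$, where $\nu$ has parent $\mu$, at all breakpoints in the coordinates outside $T_\mu$, obtaining *jump pieces*. Every piece has the form $c\mathbf 1_B$ for a box $B$. Rounding the sides of $B$ in $T_\ell$, respectively $T_\nu$, gives its *hull* $U\in\mathcal U$, with $|U|\le2^d|B|$.

By (1) at the root, $g-f$ is the sum of the $O(1)$ pieces of $g$.

### 3.2 An Upper Bound for Optimal Trees

For $U\in\mathcal U$, define
$$a(U)=\max_{\text{boxes }B\subseteq U}\frac{|r(B)|}{\sqrt{|U|}}.$$

**Lemma 3.4.** $\sum_{U\in\mathcal U}a(U)^2\lesssim\|r\|^2$.

**Theorem 3.5.** *From $f$ and any numbers $\hat a(U)\ge0$, one can compute weights $W(U)\ge0$ with $\sum_UW(U)\lesssim\sum_U\hat a(U)^2$ and the following property. Every piece $c\mathbf 1_B$ of every optimal tree, with hull $U$, satisfies*
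$$c^2|U|\lesssim W(U)+\max_{V\in\mathcal U}|\hat a(V)-a(V)|^2.$$

The difficulty is that trees do not form a convex class. An optimal tree may accept a loss on a box where $r=0$ in exchange for a gain elsewhere. We control such losses by replacing a subtree with a copy of its sibling. Since no feature repeats, the sibling behaves in the same way on both sides of the split. It follows that a split far from all breakpoints creates a large deviation from $f$ only when $r$ pays for it. The proofs are in Appendix B.

## 4 A Multiplicative-Error Algorithm for Regression Trees

Our sampling tool estimates many box sums at once, with no union bound and no bound on the labels.

**Lemma 4.1.** *Let $r:X\to\mathbb R$ cost one query per evaluation. Let $\mathcal V$ be a family of nonempty subsets of $X$ with union $Y$, and give each $U\in\mathcal V$ a number $N_U>0$. With $O(\sum_UN_U\ln\frac1\delta)$ queries one can compute estimates $\hat r(A)$, for all $A\subseteq Y$, such that with probability at least $1-\delta$,*
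$$\sum_{U\in\mathcal V}\frac{N_UZ_U^2}{|U|}\lesssim\|r\|_Y^2,\qquad\text{where } Z_U=\max_{\text{boxes }B}|\hat r(B\cap U)-r(B\cap U)|.$$

### 4.1 The Constant-Factor Case

A *classifier* is a tree with values in $\{0,1\}$.

**Proposition 4.2.** *With $O(\ln^d n\,\ln\frac1\delta)$ queries and probability at least $1-\delta$, one can find:*

*(a) for binary $y$, a classifier $f$ with $\|y-f\|^2\lesssim\min_h\|y-h\|^2$, where $h$ ranges over classifiers;*

*(b) for real $y$, a tree $f$ with $\|y-f\|^2\lesssim\mathrm{OPT}$.*

Repeatedly halving the error would take a number of rounds that depends on the size of the labels. We avoid this by first finding at most $K$ numbers that can serve as leaf values. Thresholding between them reduces (b) to (a). The details are in Appendix C.

### 4.2 Refinement to a Factor $1+\epsilon$

**Algorithm Intuition.** A first pass spends $1/\epsilon$ labels on each standard box, which suffices to compute the budget of Theorem 3.5. A second pass distributes $1/\epsilon^2$ further labels in proportion to that budget. The final objective penalizes large changes on lightly sampled boxes. The penalty scales in the same way as the loss, so OPT never has to be estimated.

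**Algorithm 1.** Each randomized step is run with failure probability $\delta/3$.

1. Find an anchor $f$ by Proposition 4.2(b), and let $r=y-f$.
2. Apply Lemma 4.1 to $\mathcal U$ with $N_U=1/\epsilon$. Set $\hat a(U)=\max_{B\subseteq U}|\hat r(B)|/\sqrt{|U|}$.
3. Compute $W$ by Theorem 3.5 and set
$$N_U=\frac1\epsilon+\frac{W(U)}{\epsilon^2\sum_VW(V)},$$
omitting the second term if $W\equiv0$.
4. Apply Lemma 4.1 again with these $N_U$, obtaining new estimates $\hat r$.
5. Return a tree $g$ minimizing
$$\|g-f\|^2+\sum_{\text{pieces }c\mathbf 1_B\text{ of }g,\text{ with hull }U}\left(\frac{c^2|U|}{\epsilon N_U}-2c\,\hat r(B)\right).$$

Appendix D shows that the output has error $(1+O(\epsilon))\mathrm{OPT}$. Rescaling $\epsilon$ gives Theorem 1.1.

### 4.3 Lower Bound

For the first term of Theorem 1.2, we plant positive labels with density $\Theta(\epsilon)$ in one of $\Omega(\ln^d n)$ disjoint cells. Isolating that cell improves the squared error by more than a factor $1+\epsilon$, and noticing it takes about $1/\epsilon$ queries per cell. For the second term, we place two nearly tied structures in opposite corners, so that a tree can capture only one. See Appendix E.

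### 4.4 Generalization to Arbitrary Impurities

Suppose a single positive label is hidden in a corner box of size $m$. It costs $\Phi(m)$ if the learner knows the corner, and can cost about $\Phi(n)$ otherwise. This gives Theorem 1.3(b). For part (a), we replace $G$ by its chords on $[0,\frac1m]$ and $[1-\frac1m,1]$. This changes costs by a factor of at most $\Phi(n)/\Phi(m)$, and the modified cost can be learned from box sums. See Appendix F.

## 5 Conclusion

Multiplicative active learning of trees on grids extends to least squares with unrestricted labels, and hence to Gini impurity, with a label complexity that we determined up to constants. It fails for entropy, because that criterion rewards isolating labels too rare to find. We have not optimized the dependence on $d$ and $D$, and determining it remains open.

## Appendix Outline

Appendix A proves the sampling lemma, and Appendix B proves the results of Section 3. Appendix C constructs the anchor. Appendices D and E prove Theorems 1.1 and 1.2. Appendix F treats general impurities.

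## A Estimation of Box Sums

We use the maximal inequality of Wichura (1969). If $(\xi_x)_{x\in[w]^D}$ are independent with mean zero, then
$$\mathbb E\max_z\Big(\sum_{x\le z}\xi_x\Big)^2\le4^D\sum_x\mathbb E\xi_x^2,$$
where $x\le z$ is coordinatewise. By inclusion–exclusion, the maximum over all boxes satisfies the same bound with constant $16^D$.

**Proof of Lemma 4.1.** For $x\in Y$, let $p(x)=\sum_{U\ni x}N_U/|U|$ and $\pi(x)=\min(1,p(x))$. One *run* selects each $x$ independently with probability $\pi(x)$. It estimates $r(A)$ by summing $r(x)/\pi(x)$ over the selected points of $A$. The error contributed by $x$ has mean zero and variance at most $r(x)^2/p(x)$. Hence the errors of one run satisfy
$$\mathbb E\sum_U\frac{N_UZ_U^2}{|U|}\le16^D\sum_U\frac{N_U}{|U|}\sum_{x\in U}\frac{r(x)^2}{p(x)}=16^D\|r\|_Y^2.$$

A run that selects more than $20\sum_UN_U$ points is aborted before it queries anything, and reports zeros. Call a run *good* if it is not aborted and the sum above is at most $20\cdot16^D\|r\|_Y^2$. By Markov's inequality, a run is good with probability at least $0.9$.

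Perform an odd number $t=O(\ln\frac1\delta)$ of runs, and let $\hat r(A)$ be the median estimate. With probability $1-\delta$, at least $3t/4$ runs are good. For each $A$, at least half of the runs err by as much as the median does, and at least $t/4$ of those are good. Therefore $Z_U^2\le\frac4t\sum_{i\text{ good}}Z_{U,i}^2$, where $Z_{U,i}$ is the error of run $i$. Multiply by $N_U/|U|$ and sum over $U$. ∎

## B Energy Budget Proofs

**Proof of Lemma 3.4.** Consider the unit vectors $\mathbf 1_I/\sqrt{|I|}$ for the dyadic intervals that leave a fixed breakpoint in a fixed direction. Their Gram matrix has entries $2^{-|k-k'|/2}$, so its row sums, and hence its operator norm, are below $6$. There are $O(1)$ such families and $O(1)$ pinned intervals. Thus the map $u\mapsto(u(I)/\sqrt{|I|})_I$, over all pinned or dyadic $I$, has operator norm $O(1)$. So does its $D$-fold tensor power. Apply this to $|r|$, using $a(U)\le|r|(U)/\sqrt{|U|}$. ∎

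A *profile* $\omega$ is a sequence of at most $d$ pairs $(j,I)$, with distinct features $j$ and rounded end intervals $I$. The profile $\omega_\nu$ of a node lists the pairs $(j,\bar I_j)$ along its path. A box $U\in\mathcal U$ *extends* $\omega$ if its $j$-th side is $I$ for every pair $(j,I)$ in $\omega$. Each $U$ extends $O(1)$ profiles. Put
$$\alpha(\omega)=\max\{a(U):U\text{ extends }\omega\}.$$

**Lemma B.1.** *In any tree $g$, a child $\nu$ of $\mu$ satisfies $e(\nu)+\|A_\nu\|\lesssim e(\mu)$. Every node $\nu$ satisfies*
$$|\langle r,(g-F_\nu)\mathbf 1_{R_\nu}\rangle|\lesssim\alpha(\omega_\nu)\,e(\nu).$$

**Proof.** Let $\nu$ be given by $x_j\in I$. On $R_\nu$, the function $g-F_\nu$ ignores $x_j$, and it equals $g-F_\mu$ when $x_j$ is in the core. The core has size at least $|I|/(2K)$, so $e(\nu)^2\le2Ke(\mu)^2$. Also $\|A_\nu\|\le e(\nu)+e(\mu)$. This proves the first claim.

Consequently, each of the $O(1)$ pieces $c\mathbf 1_B$ on the right of (1) has norm $O(e(\nu))$. Its hull $U$ extends $\omega_\nu$, so $|c\,r(B)|\le|c|\sqrt{|U|}\,a(U)\lesssim e(\nu)\alpha(\omega_\nu)$. ∎

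To measure how close a length $\tau$ is to a breakpoint, let
$$\kappa(\tau)=\max_{s\in\Gamma\setminus\{0\}}\min(s/\tau,\ \tau/s)\le1.$$
Rounding an interval changes $\kappa$ of its length by a factor of at most two. By geometric summation, the sum of $\kappa(\tau)$ over all powers of two and $\tau=w$ is $O(1)$.

For functions on $R_\nu$, let $P_\nu$ be the orthogonal projection that averages over the coordinates in $T_\nu$. Define
$$z(\nu)=\|P_\nu(f-F_\nu)\|_{R_\nu},\qquad M(\nu)=e(\nu)^2+z(\nu)^2.$$

**Lemma B.2.** *If $g$ is optimal, then $M({\rm root})\lesssim\alpha(\emptyset)^2$. Moreover, the child $\nu$ of $\mu$ given by $x_j\in I$ satisfies*
$$M(\nu)\lesssim\kappa(|I|)\,M(\mu)+\alpha(\omega_\nu)^2.$$

**Proof.** At the root, $z=0$. The inequality $\|y-g\|\le\|y-f\|$ gives $e({\rm root})^2\le2\langle r,g-f\rangle$, and Lemma B.1 proves the first claim.

For the second, let $P_I$ average coordinate $j$ over $I$, and let $\varphi=P_\mu(f-F_\mu)$. On $R_\nu$ the function $A_\nu$ ignores $T_\mu$, so
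$$P_\nu(f-F_\nu)=P_I\varphi-P_IA_\nu.\tag{2}$$
Thus $z(\nu)\le z(\mu)+\|A_\nu\|$, and Lemma B.1 gives $M(\nu)\lesssim M(\mu)$. This suffices when $\kappa:=\kappa(|I|)>\frac14$.

Suppose $\kappa\le\frac14$. Since $\Gamma$ is symmetric, we may take $I=(0,\tau]$. The block $(s,s']$ containing $\tau$ has $s\le\kappa\tau$ and $s'\ge\tau/\kappa$. The core of $I$ is $(s,\tau]$.

*Bounding $z(\nu)$.* Work on one line in direction $j$. By Cauchy–Schwarz, any $u$ supported on $(0,s]$ has $\|P_Iu\|^2\le\kappa\|u\|^2$. This applies to $A_\nu$, which vanishes on the core, and to $\varphi\mathbf 1_{(0,s]}$. Since $\varphi$ is constant on $(s,s']$,
$$\|\varphi\mathbf 1_{(s,\tau]}\|^2\le\frac{\tau-s}{s'-s}\|\varphi\|^2\le\kappa\|\varphi\|^2.$$
Summing over lines and using (2) and Lemma B.1, we get $z(\nu)^2\lesssim\kappa M(\mu)$.

*Bounding $e(\nu)$.* Form $g'$ by replacing the subtree at $\nu$ with a copy of its sibling's subtree. This is a valid tree, and $\nu$ has the same $R_\nu$, $F_\nu$ and $\omega_\nu$ in it. Write $e=e(\nu)$ and $e'=\|g'-F_\nu\|_{R_\nu}$. On each line in direction $j$, the constant value of $g'-F_\nu$ on $I$ equals the constant value of $g-F_\mu$ on $(\tau,s']$. Hence
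$$e'^2\le\frac{\tau}{s'-\tau}\,e(\mu)^2\le2\kappa\,e(\mu)^2.$$

Let $u$ be either $g-F_\nu$ or $g'-F_\nu$, restricted to $R_\nu$. Then $P_\nu u=u$. Applying Lemma B.1 to $g$ or $g'$ gives
$$|\langle y-F_\nu,u\rangle|\le|\langle r,u\rangle|+|\langle P_\nu(f-F_\nu),u\rangle|\le\gamma\|u\|,$$
where $\gamma=C\alpha(\omega_\nu)+z(\nu)$ for a constant $C$. The two trees agree outside $R_\nu$, and $g$ is optimal. Expanding their squared errors therefore gives $e^2-2\gamma e\le e'^2+2\gamma e'$, so $e\le e'+2\gamma$. The bounds on $e'$ and $z(\nu)$ complete the proof. ∎

**Proof of Theorem 3.5.** Let $\xi=\max_U|\hat a(U)-a(U)|$, and define $\hat\alpha$ from $\hat a$ as $\alpha$ is defined from $a$. Set
$$b(\emptyset)=\hat\alpha(\emptyset)^2,\qquad b(\omega')=\kappa(|I|)\,b(\omega)+\hat\alpha(\omega')^2,$$
where $\omega'$ is $\omega$ followed by $(j,I)$. The values of $\kappa$ have bounded sum, and each box extends $O(1)$ profiles. Induction on the length of the profile therefore gives
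$$\sum_\omega b(\omega)\lesssim\sum_U\hat a(U)^2.\tag{3}$$
For an optimal tree, Lemma B.2 and induction on depth give $M(\nu)\lesssim b(\omega_\nu)+\xi^2$.

Let $U$ extend $\omega$. Call $U$ *flat over $\omega$* if all its sides not listed in $\omega$ are pinned. Call it a *slab over $\omega$* if at most one of those sides is not pinned. The hull of a leaf piece at $\ell$ is flat over $\omega=\omega_\ell$. The hull of a jump piece of $A_\nu$ is a slab over the parent's profile $\omega=\omega_\mu$. In both cases, using Lemma B.1 for jump pieces,
$$c^2|U|\le C_0\big(b(\omega)+\xi^2\big),\tag{4}$$
where $C_0$ depends only on $d$ and $D$.

The coefficient of a jump piece lies in the set $\mathcal J$ of differences of two values of $f$, and $|\mathcal J|\le K^2$. Define
$$W(U)=\sum_{\omega:\,U\text{ flat over }\omega}b(\omega)\ +\sum_{\omega:\,U\text{ slab over }\omega}\ \sum_{J\in\mathcal J}J^2|U|\cdot\mathbf 1\big[J^2|U|\le2C_0b(\omega)\big].$$

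Fix $\omega$. There are $O(1)$ flat boxes over it. The slabs over it fall into $O(1)$ families, in each of which the sizes at least double from one member to the next. So $\omega$ contributes $O(b(\omega))$ to $\sum_UW(U)$, and (3) gives the required bound on the total.

For a leaf piece, the claim follows directly from (4). For a jump piece, suppose first that $\xi^2\le b(\omega)$. Then (4) shows that $c^2|U|$ is one of the terms of $W(U)$. Otherwise (4) gives $c^2|U|\le2C_0\xi^2$. ∎

## C Constant-Factor Proofs

It suffices to prove both parts of Proposition 4.2 with success probability $3/4$ and $O(\ln^d n)$ queries, by a standard amplification (see Hsu and Sabato, 2016). Run the procedure $O(\ln\frac1\delta)$ times. With probability $1-\delta$, more than half of the outputs are within the guaranteed distance $\Delta$ of $y$. Return the output that is the center of the smallest ball containing more than half of the outputs. This ball has radius at most $2\Delta$ and contains a successful output, so its center is within $3\Delta$ of $y$.

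### C.1 Binary Labels

**Lemma C.1.** *For a classifier $f$ and $V\ge1$, one can construct a nonempty set $U$ with $|U|\lesssim V\ln^{d-1}n$ and the following property. For every classifier $h$, the set $\{h\ne f\}$ lies in $U$ or meets $U$ in at least $V$ points.*

**Proof.** The set $\{h\neq f\}$ is a union of intersections of a leaf $A$ of $f$ with a leaf of $h$. Each nonempty intersection is obtained by shortening $d$ sides of $A$, each from one end, to lengths $\ell_1,\dots,\ell_d$. (A side may keep its full length.) Fix $A$, these coordinates and these ends. There are $O(1)$ choices. The resulting boxes have sizes $v_0\ell_1\cdots\ell_d$, where $v_0$ is the size of the smallest one.

If $v_0>V$, put $\lceil V\rceil$ points of the smallest box into $U$. All the other boxes contain these points.

Otherwise, put all the boxes of size at most $2V$ into $U$. The number of $\ell\in[w]^d$ with $\prod_i\ell_i\le t$ is at most $t(1+\ln w)^{d-1}$, so this adds at most $2V(1+\ln w)^{d-1}$ points. Decreasing some $\ell_i\ge2$ by one at most halves a box. Hence every larger box contains one of size in $(V,2V]$. ∎

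Write $\mathrm{err}(h)=\|y-h\|^2$. Let $h^*$ be a best classifier and $\mathrm{opt}=\mathrm{err}(h^*)$.

**The procedure $\mathrm{Step}(f,V,v,\delta')$**, for $V\ge1$ and $0<v\le V$. Take $U$ from Lemma C.1 with parameter $10V$. Let $r=y-f$, and let $E=|r|(U)=\|r\|_U^2$ be the number of mistakes of $f$ in $U$. Apply Lemma 4.1 to both $r$ and $|r|$, with the single set $U$ and $N_U=C|U|V/v^2$. For large enough $C$, with probability $1-\delta'$, all estimates of sums over sets $B\cap U$ have error at most
$$\frac{v}{12K^2}\sqrt{E/V}.$$
In this case, call the step *accurate*. It costs $O((V/v)^2\ln^{d-1}n\,\ln\frac1{\delta'})$ queries.

The step *rejects* if its estimate of $E$ exceeds $4V$. Otherwise it *accepts*, and considers the classifiers $h$ with $\{h\ne f\}\subseteq U$ and $\|h-f\|^2\le10V$. It returns the one minimizing the estimate of
$$\mathrm{err}(h)-\mathrm{err}(f)=\|h-f\|^2-2\langle r,h-f\rangle.$$
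The inner product is a signed sum of at most $K^2$ box sums. The step has three properties.

- **(S1)** A returned $h$ always has $\mathrm{err}(h)\le\mathrm{err}(f)+10V$.
- **(S2)** An accurate step accepts if $\mathrm{err}(f)\le2V$.
- **(S3)** If $\mathrm{opt}\le V$ and an accurate step accepts, then $\mathrm{err}(h)\le\mathrm{opt}+v$.

The first two are immediate. For (S3), note that $E\ge9V$ would give an estimate of at least $E-\sqrt{EV}\ge6V$. So $E<9V$, and $\{h^*\ne f\}$ meets $U$ in at most $E+\mathrm{opt}<10V$ points. By Lemma C.1, $h^*$ is among the candidates. Each candidate's objective is estimated to within $2K^2\cdot3v/(12K^2)=v/2$, which proves (S3).

**Proof of Proposition 4.2(a).** Let $v_i=n2^{-i}$, $L=\lfloor\log_2n\rfloor+1$ and $f_0=0$. At each level $j=1,\dots,L$, make the attempts
$$\mathrm{Step}(f_{j-k},\,v_{j-k},\,v_j,\,2^{-k}/16),\qquad k=1,2,\dots,j,$$
until one accepts, and let $f_j$ be its output. The attempt from $f_0$ is forced to accept, as it would anyway if accurate. Stop before exceeding a budget of $C'\ln^d n$ queries, and return the last $f_j$ computed.

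We analyze the process without the budget. Let $J$ be the largest index below $L$ with $\mathrm{opt}\le v_J$. Call a level *faulty* if one of its attempts is inaccurate. Given the past, this has probability at most $1/16$. By (S3), a non-faulty level $j\le J+1$ has $\mathrm{err}(f_j)\le\mathrm{opt}+v_j$. If $j\le J$, this is at most $2v_j$, so by (S2) every accurate attempt from $f_j$ accepts.

*Cost.* Attempt $k$ at a level $j\le J+1$ is made only if, for each $i<k$, level $j-i$ is faulty or attempt $i$ at level $j$ is inaccurate. There are $2^{k-1}$ ways to choose among these alternatives, and each has probability at most $16^{-(k-1)}$. So the expected cost of level $j$ is at most a constant times
$$\sum_{k\ge1}8^{-(k-1)}\,4^k\,k\,\ln^{d-1}n\lesssim\ln^{d-1}n.$$
For large enough $C'$, level $J+1$ is completed within the budget with probability at least $7/8$.

*Error.* For each $k$, at most $k$ attempts with that value of $k$ go from a level $\le J$ to a level $>J$. All such crossing attempts are accurate with probability at least $1-\sum_kk2^{-k}/16=7/8$. Assume both events.

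The output descends from an accepted crossing attempt, whose result has error at most $\mathrm{opt}+v_{J+1}$ by (S3). The later steps in its ancestry start from distinct levels above $J$. By (S1), they add at most $20v_{J+1}$. If $\mathrm{opt}\ge1$, then $v_{J+1}<\mathrm{opt}$, so the error is at most $22\,\mathrm{opt}$. If $\mathrm{opt}=0$, then $J+1=L$ and the output has error at most $v_L<1$, hence zero. ∎

### C.2 Real Labels

**Proof of Proposition 4.2(b).** Let $g^*$ be an optimal tree.

*Finding leaf values.* Let $\mathcal P$ consist of $\{1\}$, the intervals $(i2^k,(i+1)2^k]\subseteq[w]$ with $k\ge0$ and $K\le i<2K$, and the mirror images of all these. There are $O(\ln w)$ such intervals, and each point lies in at most two.

Given any $K-1$ thresholds, every end interval $I$ contains a member of $\mathcal P$ of length at least $|I|/(4K)$ that none of them splits. If $|I|<2K$, take the singleton at its end. Otherwise take the largest $k$ with $2K\cdot2^k\le|I|$, and choose an unsplit interval among the $K$ disjoint ones of length $2^k$.

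A *cell* is a product of members of $\mathcal P$, at most $d$ of which are shorter than $w/(4K)$. At most $8K$ members are not that short, so there are $O(\ln^d n)$ cells. Query one uniformly random point $x_Q$ in each cell $Q$. Let $\hat g$ minimize
$$\mathrm{score}(g)=\sum_{Q\text{ inside a leaf of }g}|Q|\,\big(g(x_Q)-y(x_Q)\big)^2.$$
Each point lies in at most $2^D$ cells, so $\mathbb E\,\mathrm{score}(g^*)\le2^D\mathrm{OPT}$. With probability $0.9$, we thus have $\mathrm{score}(\hat g)\le\mathrm{score}(g^*)\lesssim\mathrm{OPT}$.

Apply the property of $\mathcal P$ to the thresholds of $\hat g$. It shows that every leaf $R$ of $g^*$ contains a cell $Q$ with $|Q|\ge(4K)^{-D}|R|$ that lies inside a leaf of $\hat g$. This cell counts in both scores, so
$$|R|\,\big(g^*(x_Q)-\hat g(x_Q)\big)^2\lesssim\mathrm{OPT}.$$
Let $u_1<\dots<u_t$ be the values of $\hat g$, where $t\le K$. Replacing each leaf value of $g^*$ by the corresponding $\hat g(x_Q)$ gives a tree $f'$ with values among the $u_i$ and $\|y-f'\|^2\lesssim\mathrm{OPT}$.

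*Thresholding.* For $i<t$, let $\Delta_i=u_{i+1}-u_i$. Let $y_i$ and $h_i'$ be the indicators that $y$ and $f'$, respectively, exceed $(u_i+u_{i+1})/2$. Then $h_i'$ is a classifier. Wherever $y_i\ne h_i'$ we have $|y-f'|\ge\Delta_i/2$, so $\Delta_i\|y_i-h_i'\|\le2\|y-f'\|$.

Apply part (a) to each $y_i$ with failure probability $1/(10K)$. This gives classifiers $h_i$ with $\Delta_i\|h_i-h_i'\|\lesssim\|y-f'\|$. Since $f'=u_1+\sum_i\Delta_ih_i'$, the known function $\tilde f=u_1+\sum_i\Delta_ih_i$ satisfies $\|\tilde f-f'\|^2\lesssim\mathrm{OPT}$. Return the tree $f$ nearest to $\tilde f$. Then $\|f-f'\|\le2\|\tilde f-f'\|$, so $\|y-f\|^2\lesssim\mathrm{OPT}$ with probability at least $0.8$. ∎

## D Proof of Theorem 1.1

In each of steps 2 and 4, $\sum_UN_U\le|\mathcal U|/\epsilon+1/\epsilon^2$. With Proposition 4.2, this gives the query bound. The minimum in step 5 exists, because for each of the finitely many choices of tests the objective is a strictly convex quadratic in the leaf values.

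Assume that all three randomized steps succeed, so that $\|r\|^2\lesssim\mathrm{OPT}$. Step 2 gives $\sum_U(\hat a(U)-a(U))^2\lesssim\epsilon\|r\|^2$. By Lemma 3.4 and Theorem 3.5, we have $\sum_UW(U)\lesssim\|r\|^2$. From now on, $N_U$ denotes the value set in step 3. Every piece of an optimal tree $g^*$ satisfies
$$c^2|U|\lesssim W(U)+\epsilon\|r\|^2\lesssim\epsilon^2N_U\|r\|^2.\tag{5}$$

For a tree $g$, define the following, with sums over its pieces:
$$L(g)=\|y-g\|^2-\|r\|^2=\|g-f\|^2-2\sum c\,r(B),\qquad\mathrm{pen}(g)=\sum\frac{c^2|U|}{\epsilon N_U}.$$
Let $\hat L$ be the last expression for $L$ with $\hat r$ in place of $r$. By (5), $\mathrm{pen}(g^*)\lesssim\epsilon\|r\|^2$.

Step 4 gives $N_UZ_U^2/|U|\lesssim\|r\|^2$ for all $U$. Since each tree has $O(1)$ pieces, every tree $g$ satisfies
$$|\hat L(g)-L(g)|\le\sum2|c|Z_U\le\sum\left(\frac{c^2|U|}{\epsilon N_U}+\frac{\epsilon N_UZ_U^2}{|U|}\right)\le\mathrm{pen}(g)+C\epsilon\|r\|^2.$$
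The output $\hat g$ minimizes $\hat L+\mathrm{pen}$. Therefore
$$L(\hat g)\le\hat L(g^*)+\mathrm{pen}(g^*)+C\epsilon\|r\|^2\le L(g^*)+2\,\mathrm{pen}(g^*)+2C\epsilon\|r\|^2.$$
Thus $\|y-\hat g\|^2\le(1+O(\epsilon))\mathrm{OPT}$. Running the algorithm with $\epsilon$ divided by a suitable constant proves the theorem. ∎

## E Proof of Theorem 1.2

We give one distribution over binary labels for each term of the bound. By averaging, we may assume that the algorithm is deterministic. Let $q$ bound its number of queries.

Let $\Pi_g$ be the orthogonal projection onto the functions constant on the leaves of $g$. With the best leaf values, $g$ has error $\|y\|^2-\|\Pi_gy\|^2$. A $(1+\epsilon)$-approximate tree $g$ therefore satisfies
$$\|\Pi_gy\|^2\ge\max_h\|\Pi_hy\|^2-\epsilon\|y\|^2.\tag{6}$$

Suppose the labels are independent with mean vector $p$. Call $y$ *typical* if $|(y-p)(R)|\le w^{1/10}\sqrt{|R|}$ for each of the at most $(2w)^D$ possible leaves $R$. By Hoeffding's inequality, this fails with probability at most $2(2w)^De^{-2w^{1/5}}=o(\delta)$. For typical $y$ and every $g$,
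$$\|\Pi_g(y-p)\|\le\sqrt K\,w^{1/10}=o(\epsilon\,w^{1/4}).\tag{7}$$

**The first term.** For integer vectors $k$ with $\sqrt w\le2^{k_j}\le w/2$, let
$$Q_k=\prod_{j\le d}(2^{k_j},2^{k_j+1}]\times[w]^{D-d}.$$
These are $N=\Omega(\ln^d n)$ disjoint boxes, each of size at least $\sqrt w$. Choose $Q=Q_k$ uniformly and let $p=\rho\mathbf 1_Q$, where $\rho=2^{d+3}\epsilon$. We take $\epsilon_0$ small enough that $\rho\le\frac12$.

The box $B=\prod_{j\le d}(0,2^{k_j+1}]\times[w]^{D-d}$ is a possible leaf, and $|B|=2^d|Q|$. For typical $y$, we have $\|y\|^2=y(B)=(1+o(1))\rho|Q|$. So the right side of (6) is at least
$$\frac{y(B)^2}{|B|}-\epsilon\,y(B)\ge2^{-d-2}\rho^2|Q|.$$

By (7), a successful $g$ then has $\|\Pi_g\mathbf 1_Q\|^2\gtrsim|Q|$. Hence one of its leaves $R$ satisfies $|R\cap Q|^2/(|R||Q|)\ge c$, for a constant $c>0$. In this case, say that $g$ *fits* $k$. The ratio is a product over coordinates. Its $j$-th factor is at most $\min(|R_j|/|Q_j|,\,|Q_j|/|R_j|)$, where $R_j$ and $Q_j$ are the $j$-th sides. So $R$ determines each $k_j$ up to an additive constant, and each tree fits $O(1)$ vectors $k$.

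Run the algorithm with all answers equal to zero. For at least $N/2-O(1)\ge N/3$ vectors $k$, it makes at most $2q/N$ queries in $Q_k$ and its output does not fit $k$. For each such $k$, the true answers are all zero with probability at least $(1-\rho)^{2q/N}\ge e^{-4\rho q/N}$. Therefore
$$\delta\ge\tfrac13e^{-4\rho q/N}-o(\delta).$$
This gives $q\ge\frac N{4\rho}\ln\frac1{4\delta}=\Omega(\epsilon^{-1}\ln^d n\,\ln\frac1\delta)$.

**The second term.** Let $s=\lceil\sqrt w\rceil$, and set
$$B_+=(0,s]^d\times[w]^{D-d},\qquad B_-=(w-s,w]^d\times[w]^{D-d}.$$
Both boxes have the same size $b\ge\sqrt w$. Choose a uniform sign $\sigma$. Let $p$ equal $\frac12+3\epsilon$ on $B_\sigma$, $\frac12-3\epsilon$ on $B_{-\sigma}$, and zero elsewhere.

Say that $g$ *misses* $B_\pm$ if every leaf meeting $B_\pm$ has a side of length at least $w/2$ among the first $d$ coordinates. In that case,
$$\|\Pi_g\mathbf 1_{B_\pm}\|^2=\sum_R\frac{|R\cap B_\pm|^2}{|R|}\le\frac{2s}w\,b=o(\epsilon^2b).$$
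Every tree misses at least one of the two boxes. If its root tests one of the first $d$ features, then the larger child contains one of the boxes, and that box is missed. Otherwise every path leaves one of the first $d$ features untested.

Let $y$ be typical. A tree that misses $B_\sigma$ has $\|\Pi_gy\|\le(\frac12-\frac{3\epsilon}2)\sqrt b$. A tree $h$ with leaf $B_\sigma$ has $\|\Pi_hy\|\ge(\frac12+\frac{3\epsilon}2)\sqrt b$. The squares differ by at least $3\epsilon b>\epsilon\|y\|^2$. By (6), a successful output misses only $B_{-\sigma}$. So the algorithm identifies $\sigma$ with error probability at most $\delta+o(\delta)$.

By the chain rule, the transcript distributions for the two signs have Kullback–Leibler divergence $O(q\epsilon^2)$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $q\epsilon^2\gtrsim\ln\frac1{5\delta}\gtrsim\ln\frac1\delta$. ∎

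## F General Impurity Proofs

**Proof of Theorem 1.3(a).** Let $\Lambda=\Phi(m)\ge\Phi(2)=1$, and define
$$G_m(q)=\min\{G(q),\ \Lambda q,\ \Lambda(1-q)\}.$$
This function is concave, $\Lambda$-Lipschitz, and at least $\min(q,1-q)$. It equals $G$ on $[\frac1m,1-\frac1m]$. For $\frac1n\le q<\frac1m$, we have $G_m(q)=\Lambda q$ and $G(q)\le q\,\Phi(n)$, and symmetrically near $1$. Thus the $G$-cost of any tree lies between its $G_m$-cost and $\Phi(n)/\Lambda$ times its $G_m$-cost. It suffices to find a $(1+\eta)$-approximation for $G_m$.

We linearize the cost using supporting lines, as in Savage (1971). A *scored tree* $g$ assigns to each leaf a supporting line of $G_m$ with slope in $[-\Lambda,\Lambda]$. Let $\lambda_x$ be the line at the leaf containing $x$, and let $\sigma(x)$ be its slope. For binary $u$, put $S_u(g)=\sum_x\lambda_x(u(x))$. The minimum of $S_y(g)$ over the choice of lines is the $G_m$-cost of the tree.

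Take the classifier $f$ from Proposition 4.2(a) as the anchor, and let $r=y-f$. Since $G_m\ge\min(q,1-q)$, every scored tree satisfies $\|r\|^2\lesssim S_y(g)$. Using $\|r\|^2=\langle r,1-2f\rangle$, we get
$$S_y(g)-\Lambda\|r\|^2=S_f(g)+\langle r,v\rangle,\qquad v=\sigma-\Lambda(1-2f).\tag{8}$$

If $f(x)=0$, the inequality $\lambda_x(\frac1m)\ge G_m(\frac1m)=\Lambda/m$ gives $|v(x)|=\Lambda-\sigma(x)\le m\lambda_x(0)$. Symmetrically, $|v(x)|\le m\lambda_x(1)$ if $f(x)=1$. Also $|v|\le2\Lambda$. Hence
$$\|v\|^2\le2\Lambda m\,S_f(g)\le2\Lambda m\big(S_y(g)+\Lambda\|r\|^2\big)\lesssim\Lambda^2m\,S_y(g).$$

The function $v$ is constant on each intersection $B$ of a leaf of $f$ with a leaf of $g$. There are at most $K^2$ such boxes. Rounding at most $d$ sides puts each inside some $U\in\mathcal U$ with $|U|\le2^d|B|$. Apply Lemma 4.1 to $\mathcal U$ with all $N_U=N$. For all scored trees simultaneously, it estimates $\langle r,v\rangle$ with error at most a constant times
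$$\frac{\|r\|\,\|v\|}{\sqrt N}\lesssim\Lambda\sqrt{m/N}\;S_y(g).$$

For $N=Cm\Lambda^2/\eta^2$ with $C$ large, this error is at most $\frac\eta3S_y(g)$. Return the scored tree $\hat g$ minimizing the estimated right side of (8). The unknown term $\Lambda\|r\|^2$ is the same for all trees, so
$$(1-\tfrac\eta3)S_y(\hat g)\le(1+\tfrac\eta3)\min_gS_y(g).$$
The resulting ratio is at most $1+\eta$. The number of queries is $O(N\ln^d n\,\ln\frac1\delta)$. ∎

**Proof of Theorem 1.3(b).** Choose a point $x^*$ with independent coordinates. Each of the first $d$ is uniform on $(0,s]$ and then reflected with probability $\frac12$. The others are uniform on $[w]$. Label $x^*$ with $1$ and all other points with $0$. A tree then costs $\Phi(|R|)$, where $R$ is its leaf containing $x^*$. The optimal cost is at most $\Phi(m)$.

Fix the algorithm's randomness and answer all of its $q$ queries with zero. It queries $x^*$ with probability at most $q/m$. In its output, follow the larger child from the root down to a leaf $R$, so that $|R|\ge n/2^d$. The tested coordinates of $x^*$ are distinct, independent and symmetric, so $x^*\in R$ with probability at least $2^{-d}$.

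If $x^*\in R$ and $x^*$ is not queried, the cost is at least $\Phi(n/2^d)$ and the algorithm fails. Hence $\delta\ge2^{-d}-q/m$. ∎

**Proof of Corollary 1.4.**

1. For entropy, a constant multiple of $\Phi(m)$ lies in $[\ln m,\ \ln m+1]$. So the condition in Theorem 1.3(b) holds whenever $m\le c\,n^{1/(1+\epsilon)}$, for a small constant $c$. Since $\epsilon(D-d)<d$, this bound exceeds $w^{D-d}$ for large $w$. The largest admissible $s$ then gives $m=\Omega(n^{1/(1+\epsilon)})$. For the upper bound, use Theorem 1.3(a) with $\eta=1/\ln n$ and $m=(e^3n)^{1/(1+\epsilon)}$. The ratio is at most $(\ln n+3)/\ln m=1+\epsilon$.

2. Here $\Phi(m)=\sqrt{m-1}$, so Theorem 1.3(b) applies with $m=\Omega(n)$. Reading every label gives the upper bound.

3. Suppose $\Phi(t)/\Phi(\ln t)\to1$. Then also $\Phi(n)/\Phi(\ln\ln n)\to1$. Apply Theorem 1.3(a) with $m=\ln\ln n$ and $\eta=\min(1,\epsilon/2)$. Since $\Phi(m)\le m$, this uses $O((\ln\ln n)^3\ln^d n)$ queries.

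   Conversely, suppose that for each $\epsilon>0$ there is an $A$ such that $\ln^An$ queries suffice for large $n$. Given large $t$, let $n=w^d$ be the least $d$-th power that is at least $2^dt$. Let $m$ be the least $d$-th power exceeding $2^{d+1}\ln^An$. Theorem 1.3(b) forces
$$\Phi(t)\le\Phi(n/2^d)\le(1+\epsilon)\Phi(m)\le(1+\epsilon)\Phi(\ln^{A+1}t).$$
   Applying this inequality twice gives $\Phi(t)\le(1+\epsilon)^2\Phi(\ln t)$ for large $t$. Since $\epsilon$ is arbitrary and $\Phi$ is nondecreasing, $\Phi(t)/\Phi(\ln t)\to1$. ∎
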